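\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\def\R{\mathbf{R}}
\def\C{\mathbf{C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Speed Limits for Cognitive Action Laws:\\ The Role of Order and Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cognitive Action Laws (CAL) are learning equations derived from an action with
weight $e^{\theta t}$ whose kinetic and potential terms have the same sign.
Betti, Gori and Melacci proposed a fourth-order law in order to have a minimal
action and stable dynamics at once. This paper determines how stable such laws
can be for quadratic actions with nonnegative kinetic and potential terms, which
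govern the linearized dynamics. The kinetic energy may involve $m$ derivatives,
with bounded time-dependent matrix coefficients and a uniformly positive leading
coefficient. It is proven that the decay rate never exceeds
$\frac\theta2(1-\frac1m)$, and that this value is sharp for every $m\ge2$. If
one law has to serve all constant Hessians with spectrum in $[1/\kappa,1]$, then
for $m\ge2$ the best rate is $\theta\min\{1,(m-1)/\sqrt\kappa\}$ up to absolute
constant factors. The matching laws have smooth periodic coefficients. Finally,
for constant scalar coefficients, the best rate over all orders is found in
closed form. It is attained at order four and is asymptotic to
$9\theta/(16\kappa)$.
\end{abstract}

\section{Introduction}
In the theory of cognitive action~\cite{BG16} the weights of a network follow
the Euler-Lagrange equations of a functional that forgets the past at a rate
$\theta$. Betti, Gori and Melacci~\cite{BGM} ask two things of this functional.
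It should have a true minimum, so that the kinetic energy acts as a regularizer.
Its equations should also be stable forward in time, since a causal agent starts
from Cauchy data and must approach the conditions at the right boundary. They
propose a fourth-order equation, state that no lower order will do, and let its
coefficients switch in time to obtain fast transients. The existence of the
minimum was later extended to general weights~\cite{BG19}, and time-varying
fourth-order laws were applied to motion invariance~\cite{BGM20}. In earlier
experiments, Gori, Maggini and Rossi~\cite{GMR} had observed that the sign of the
potential needed for convergence changes between orders two and four, and had
used the fact that the four characteristic roots add up to $-2\theta$.

These works do not say how much stability is compatible with minimality, or
whether higher orders and time-dependent coefficients provide more of it. Two
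results from optimization are close to this question. Zhang, Orvieto and
Daneshmand~\cite{ZOD} studied the second-order actions of accelerated
methods~\cite{WWJ}, and showed that, on quadratic losses with constant damping,
the trajectories are minimizers over long horizons only when they do not
oscillate. Muehlebach and Jordan~\cite{MJ} proved that the rate of autonomous
gradient dynamics with bounded characteristic roots is $O(1/\sqrt\kappa)$, where
$\kappa$ is the condition number. Neither covers minimal actions of higher order
with varying coefficients, and we know of no earlier bound for them beyond the
value $\theta/2$ that follows from the contraction of phase volume.

In this paper we answer the question for quadratic actions. First, we prove a
limit on the decay rate that holds in every order $2m$ and every dimension, with
arbitrary time dependence of the coefficients and of the input. It is a
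consequence of positivity, and it does not depend on the size of the
coefficients. The proof joins an invariant cone, in the spirit of
Wojtkowski~\cite{Woj}, with Herman's idea of using subharmonicity in a complex
parameter~\cite{Her}. Second, we construct periodic laws that approach the limit
when $\kappa=1$, and that reach it within an absolute factor for all $m\ge2$ and
all $\kappa$. The resulting rate $\theta\min\{1,(m-1)/\sqrt\kappa\}$ shows that
order can be traded for conditioning: the best rate grows linearly with the
order until $m$ is about $\sqrt\kappa$, and then it saturates. Third, we solve
the problem exactly for constant scalar coefficients, where orders above four
bring no gain.

\section{Cognitive action of arbitrary order}
\label{sec:action}
Let $\theta>0$ and let $q\colon\R^+\to\R^n$ be the weights. We consider
\begin{equation}
\Gamma(q)=\int_0^T e^{\theta t}\Bigl(K+\frac12\,q\cdot H(t)q\Bigr)dt,
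\qquad K=\frac12\sum_{i,j=1}^m q^{(i)}\cdot M_{ij}(t)\,q^{(j)}.
\label{action}
\end{equation}
Throughout the paper $H(t)$ is measurable, bounded, symmetric and positive
semidefinite. The kinetic energy $K$ is \emph{admissible of order $m$} if the
block matrix $(M_{ij}(t))$ has the same four properties and $M_{mm}(t)$ is
uniformly positive definite. It is \emph{isotropic} if $M_{ij}=\mu_{ij}I$ with
scalar $\mu_{ij}$. For admissible $K$ the action is convex, so its stationary
points are global minima.

The kinetic energy of~\cite{BGM} is the isotropic one with $m=2$,
$\mu_{22}=\mu$, $\mu_{11}=\nu$ and $\mu_{12}=\gamma$, and the coercivity
conditions of that paper make it admissible.\footnote{We refer to the conditions
in Theorem~1 of~\cite{BGM}. In Proposition~1 of that paper the inequalities on
$\mu$ and $\nu$ are printed in the opposite direction. Our proofs use neither
result.} For a general potential $\frac k2|q|^2+U(q,u(t))$, the linearization of
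the CAL along a trajectory is the Euler-Lagrange equation of~\eqref{action} with
$H=kI+\nabla_q^2U$. It is covered whenever this matrix is bounded and positive
semidefinite.

Let $x=(q,\dot q,\dots,q^{(m-1)})\in\R^d$, where $d=mn$. Completing the square
gives
\[
K=\tfrac12(q^{(m)}-ax)\cdot M_{mm}(q^{(m)}-ax)+\tfrac12\,x\cdot Qx,\qquad Q\ge0,
\]
where neither $ax$ nor $Qx$ depends on the first block $q$ of $x$. If
$e^{\theta t}p$ denotes the momenta conjugate to $x$, the Euler-Lagrange
equation, which has order $2m$, reads
\begin{equation}
\dot x=Ax+Bp,\qquad \dot p=-\theta p-A^{\top}p+(Q+C)x.
\label{CAL}
\end{equation}
Here $\dot x=Ax$ is the first-order form of $q^{(m)}=ax$, while
$B=\diag(0,\dots,0,M_{mm}^{-1})$ and $C=\diag(H,0,\dots,0)$. The conditions at
the right boundary are $p(T)=0$. Let $\Psi$ be the fundamental matrix of
Eq.~\eqref{CAL} with $\Psi(0)=I$. The \emph{rate} of the law is
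\[
r(K,H)=-\limsup_{t\to\infty}\frac1t\log\|\Psi(t)\|.
\]
It measures how fast the Cauchy data are forgotten. A rescaling of time
multiplies $r$ and $\theta$ by the same factor, so the meaningful quantity is
$r/\theta$. Since $\Gamma$ can be multiplied by a constant, we normalize the
range of curvatures to $[\ell,1]$, with $\ell=1/\kappa$.

\begin{theorem}
\label{limit}
Let $K$ be admissible of order $m\ge1$, let $H(t)$ be as above and let
$\kappa\ge1$. Then
\begin{equation}
\inf_{\ell\le h\le1}r(K,hH)\le\frac\theta2\cdot
\frac{(m-1)\,\omega}{1+(m-1)\,\omega},
\qquad \omega=\frac4\pi\arctan\frac1{\sqrt\kappa}.
\label{bound}
\end{equation}
In particular, $r(K,H)\le\frac\theta2\bigl(1-\frac1m\bigr)$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

For $m=1$ the bound is zero. Hence the fourth order is necessary for exponential
stability even when the masses are time-dependent matrices. For $m=2$ the rate
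is at most $\theta/4$. Since $H(t)$ is arbitrary, this holds however the input
is blurred or switched off, and however $\mu,\nu,\gamma,k$ are scheduled within
the admissible class. A larger rate requires faster forgetting or a higher
order. The limit is due to the sign of $K$: the mechanical choice
$K=-\frac\nu2|\dot q|^2$ gives $\nu(\ddot q+\theta\dot q)+hq=0$, whose rate is
$\theta/2$ for all $h\ge\ell$ as soon as $0<\nu\le4\ell/\theta^2$.

\section{Periodic laws}
\label{sec:periodic}
We now turn to laws that match Theorem~\ref{limit}. We say that a number $r$ is
\emph{achieved for $(m,\kappa)$} if there is an isotropic $K$ of order $m$, whose
matrix $(\mu_{ij}(t))$ is smooth, periodic and positive definite, such that
$r(K,H)\ge r$ in every dimension and for every constant $H$ with
$\ell I\le H\le I$.

\begin{theorem}
\label{attain}
There is an absolute constant $c_0>0$ such that, for every $m\ge2$:
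\begin{enumerate}
\item every $r<\frac\theta2\bigl(1-\frac1m\bigr)$ is achieved for $(m,1)$;
\item $c_0\,\theta\min\{1,(m-1)/\sqrt\kappa\}$ is achieved for $(m,\kappa)$, for
every $\kappa\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

In any fixed dimension, let $r_m(\kappa)$ be the supremum, over admissible $K$
of order $m\ge2$, of the worst rate over constant $H$ with $\ell I\le H\le I$.
Since $\omega\le4/(\pi\sqrt\kappa)$, the two theorems give
\[
r_m(1)=\frac\theta2\Bigl(1-\frac1m\Bigr),\qquad
c_0\le\frac{r_m(\kappa)}{\theta\min\{1,(m-1)/\sqrt\kappa\}}\le1.
\]
Stabilization by time-varying coefficients is a classical theme~\cite{Bro}. The
difficulty here is that the Lagrangian must stay nonnegative at every instant.
The rest of this section reduces the construction to the design of matrix
products. An isotropic law decouples in an eigenbasis of $H$, so we take $n=1$
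and $H=h\in[\ell,1]$.

\subsection{Elementary moves}
Let $E_{ij}=e_ie_j^{\top}$ and $J=\sum_{i<m}E_{i,i+1}$. For $\beta,w>0$ and
$a\in\R^m$ with $a_1=0$, the unweighted Lagrangian
$\frac1{2\beta}(q^{(m)}-a\cdot x)^2+\frac12whq^2$ has the flow $e^{tX}$, where
\[
X=\begin{pmatrix}J+e_ma^{\top}&\beta E_{mm}\\
whE_{11}&-(J+e_ma^{\top})^{\top}\end{pmatrix}.
\]
We regard these matrices as functions of $h\in[\ell,1]$. Let $\mathscr S$ be the
uniform closure of the set of finite products of such $e^{tX}$ with $t>0$. It is
a semigroup. Forgetting is represented by $R_\eps=\diag(I,\eps^2I)$, $\eps>0$.
We write $\rho$ for the spectral radius.

\begin{lemma}
\label{realize}
Let $\Phi$ be a finite product of elements of $\mathscr S$ and of matrices
$R_{\eps_j}$, with $\eps=\prod_j\eps_j<1$. If $\rho(\Phi(h))<\eps^{2\sigma}$ for
all $h\in[\ell,1]$, then $\sigma\theta$ is achieved for $(m,\kappa)$.
\end{lemma}
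\begin{proof}
Conjugation by $R_{\eps_j}$ only rescales $\beta$ and $w$. Hence
$\Phi=R_\eps\Phi_0$ with $\Phi_0\in\mathscr S$. The strict inequality survives
small uniform perturbations. We may therefore assume that $\Phi_0$ is the
transition matrix, over some interval $[0,\tau]$, of a Lagrangian
$\mathcal L=K_0+\frac12w(t)hq^2$ that is piecewise of the above form. Transition
matrices depend continuously on the coefficients in $L^1$. So we may also assume
that $K_0$ is positive definite in $(\dot q,\dots,q^{(m)})$, and that the
extension of $\mathcal L$ to $\R$ by $\mathcal L(t+\tau)=\eps^{-2}\mathcal L(t)$
is smooth. Momenta scale with the Lagrangian, so the shift
$q\mapsto q(\cdot+\tau)$ acts on the solutions with matrix $R_\eps\Phi_0$.

Define a new time $s$ by $e^{\theta s}=\theta\int_{-\infty}^tw$. Then
$w\,dt=e^{\theta s}ds$ and $s(t+\tau)=s(t)+\tau'$, where
$e^{\theta\tau'}=\eps^{-2}$. The action becomes
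$\int e^{\theta s}(K_0/w+\frac12hq^2)\,ds$. By the chain rule, the derivatives of
orders $1,\dots,m$ in $t$ and in $s$ are related by an invertible triangular
matrix that is smooth and periodic. Thus $K=K_0/w$ has the required form. Its
Floquet multipliers are the eigenvalues of the shift, so its rate is
$-\log\rho(R_\eps\Phi_0)/\tau'\ge\sigma\theta$.
\end{proof}

For an invertible $m\times m$ matrix $F$ and for $v,c\in\R^m$, define
\begin{gather*}
\hat F(x,p)=(Fx,\,F^{-\top}p),\qquad V_v(x,p)=(x+(v\cdot p)v,\,p),\\
L_c(x,p)=(x,\,p+h(c\cdot x)c),
\end{gather*}
and let $\mathscr G=\{F\mid Fe_1=e_1,\ \det F>0\}$. The next proof uses the
saturation technique of Jurdjevic and Kupka~\cite{JK}.

\begin{lemma}
\label{moves}
If $m\ge3$, then $\mathscr S$ contains all $V_v$, all $L_c$ and all $\hat F$
with $F\in\mathscr G$. If $m=2$, it contains $V_{e_2}$, all $L_{te_1}$, and
$\hat F$ for $F=I+E_{12}$ and for $F=\diag(1,t)$ with $t>0$.
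\end{lemma}
\begin{proof}
The exponential of any limit of positive multiples of matrices $X$ belongs to
$\mathscr S$. This gives $V_{te_m}$ and $L_{te_1}$, as well as $\hat F$ for
$F=e^{tJ}$ with $t\ge0$ and for $F=e^{tE_{mj}}$ with $t\in\R$, $j\ge2$. The case
$m=2$ follows.

Let $m\ge3$. Let $W$ be the set of matrices $Z$ with $Ze_1=0$ and
$\widehat{e^{tZ}}\in\mathscr S$ for all $t\ge0$. By the Trotter formula $W$ is a
closed convex cone. It is invariant under conjugation by $e^Z$ for $Z$ in
$W_0=W\cap(-W)$, and so $W_0$ is a Lie algebra. We know that $J\in W$ and that
$E_{mj}\in W_0$ for $j\ge2$.

Suppose that $E_{ij}\in W_0$ for all $i>k$ and $j\ge2$, where $1\le k<m$. Then
$\sum_{i\le k}E_{i,i+1}\in W$. Conjugation by $e^{-sE_{k+1,k+1}}$ multiplies the
last term by $e^s$ and fixes the others. Dividing by $e^s$ and letting
$s\to\infty$, we get $E_{k,k+1}\in W$. If $k\ge2$, the element
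$E_{k,k+1}-E_{k+1,k}$ of $W$ generates a periodic group, so it lies in $W_0$. If
$k=1$, conjugation by $e^{\pi(E_{23}-E_{32})}$ changes the sign of $E_{12}$. In
both cases $E_{k,k+1}\in W_0$. The identity
\[
[E_{k,k+1},E_{k+1,j}]=E_{kj}-\delta_{jk}E_{k+1,k+1}
\]
then gives $E_{kj}\in W_0$ for all $j\ge2$. By descending induction, $W_0$ is
the Lie algebra of the connected group $\mathscr G$.

Finally, $\hat FV_v\hat F^{-1}=V_{Fv}$ and $\hat FL_c\hat F^{-1}=L_{F^{-\top}c}$.
As $t$ ranges over $\R$ and $F$ over $\mathscr G$, the vectors $tFe_m$ are dense
in $\R^m$, and so are the vectors $tF^{-\top}e_1$.
\end{proof}

\subsection{Reproducing gradient steps}
It was noticed in~\cite{GMR} that a fourth-order law imitates gradient descent
when the examples arrive as widely spaced impulses. We need an exact version of
this fact. For $m\ge2$, $\eta>0$ and $F=I+E_{12}$, put
$G_\eta=\hat FV_{e_2}\hat FL_{\sqrt\eta\,e_1}\in\mathscr S$. This map fixes
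$x_j$ and $p_j$ for $j\ge3$, and on the other coordinates it is
\begin{equation}
\begin{aligned}
p_1'&=p_1+\eta hx_1, &\qquad x_1'&=x_1+2x_2+p_2-p_1',\\
p_2'&=p_2-2p_1', & x_2'&=x_2+p_2-p_1'.
\end{aligned}
\label{step}
\end{equation}
The coefficient of $x_1$ in $x_1'$ is $1-\eta h$, as in a gradient step. Next,
put $D_\eps=R_\eps\hat F$ with $F=\diag(1,\eps,\dots,\eps)$. It fixes $x_1$,
multiplies $p_1$ by $\eps^2$ and multiplies all other coordinates by $\eps$.
Thus $D_\eps$ is a partial version of the reset of~\cite{BGM}, and by
Lemma~\ref{realize} it costs a time $2\theta^{-1}\log(1/\eps)$. Summing absolute
values along the columns in Eq.~\eqref{step}, we find that the operator norm
induced by the $1$-norm satisfies
\begin{equation}
\|D_\eps G_\eta D_\eps\|_1\le\max\{\,|1-\eta h|+4\eps\eta h,\ 5\eps\,\},
\qquad 0<\eps\le1.
\label{norm}
\end{equation}
Steps with the classical Chebyshev sizes~\cite{You} will give the rate
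$\theta/\sqrt\kappa$, provided that each reset is only as deep as its step
requires. The additional factor $m$ needs a different construction, based on
rational functions.

\section{The case of constant coefficients}
\label{sec:constant}
The stability analysis of~\cite{BGM} concerns isotropic kinetic energies with
constant coefficients. For this class the best rate can be computed exactly.

\begin{theorem}
\label{constant}
Let $K$ be admissible and isotropic, of any order, with constant coefficients.
Let $H$ be constant, with smallest eigenvalue $1/\kappa$ and largest eigenvalue
$1$. Then
\[
r(K,H)\le r^\star(\kappa):=\frac\theta2\bigl(1-\sqrt{u_\kappa}\bigr),\qquad
u_\kappa=\frac{\kappa+2+\sqrt{\kappa(\kappa+3)}}{2\kappa+8}.
\]
Equality holds, for all such $H$, for the fourth-order law given by
\begin{equation}
K=\frac\mu2\Bigl|\ddot q+\frac\theta2\dot q\Bigr|^2,\qquad
\mu=\frac{16}{\kappa\theta^4u_\kappa(1-u_\kappa)}.
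\label{best}
\end{equation}
Moreover $r^\star(1)=\frac{2-\sqrt2}4\,\theta$, and
$r^\star(\kappa)\sim\frac{9\theta}{16\kappa}$ as $\kappa\to\infty$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The law~\eqref{best} lies on the boundary of the coercivity region
of~\cite{BGM}, so its rate is approached from inside that region. In this sense
the family proposed there cannot be improved by adding derivatives with constant
scalar coefficients. On the other hand, already for $\kappa=1$ and $m=2$,
periodic coefficients raise the supremum of the rate from about $0.146\,\theta$
to $\theta/4$.

An action can be minimal even though $K$ takes negative values. The next result
shows that this does not change the asymptotic constant. It extends to all
orders the conflict between minimality and acceleration found in~\cite{ZOD} for
constant damping.

\begin{proposition}
\label{weak}
Let $K$ be isotropic with any constant real symmetric matrix $(\mu_{ij})$ such
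that $\mu_{mm}\ne0$. Let $H$ be as in Theorem~\ref{constant}, with $\kappa>1$.
Suppose that $\Gamma$, with $T=\infty$, does not take both signs on smooth
functions with compact support in $(0,\infty)$. Then
$r(K,H)\le\frac{9\theta}{16(\kappa-1)}$.
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

\section{Conclusions}
For quadratic cognitive actions, the positivity that makes the action minimal
also limits how fast its equations forget their initial data. We have found this
limit exactly when the curvature is known and, for any condition number, when
the coefficients are constant scalars. In general we have found it up to an
absolute factor, as a function of order and conditioning. The exact value of
$r_m(\kappa)$ for $\kappa>1$ remains open, and we have not tried to optimize
$c_0$. Rates are measured against $\theta$ and not against computation. The
periodic laws may have large and rapidly varying coefficients, and nothing is
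claimed about the cost of integrating them, or about their global behavior on
nonquadratic potentials.

\appendix
\section{Proofs of theorems}

\noindent{\bf Proof of Theorem~\ref{limit}}:
Let $r$ be the infimum in Eq.~\eqref{bound} and let $b=\theta/2-r$. For $h\in\C$
let $\Psi_h$ be the fundamental matrix of Eq.~\eqref{CAL} with $hC$ in place of
$C$, and put $S_h=e^{\theta t/2}\Psi_h$. With $A_0=A+\frac\theta2I$ we have
\[
\dot S_h=(X_0+hX_1)S_h,\qquad
X_0=\begin{pmatrix}A_0&B\\Q&-A_0^{\top}\end{pmatrix},\quad
X_1=\begin{pmatrix}0&0\\C&0\end{pmatrix}.
\]
Hence $S_h(t)$ is a complex symplectic matrix, it is entire in $h$, and
\begin{equation}
\limsup_{t\to\infty}t^{-1}\log\|S_h(t)\|\le b\qquad\text{for }h\in[\ell,1].
\label{slit}
\end{equation}

\emph{Step 1: an invariant cone.}
For a symmetric $d\times d$ matrix $Z$, let $v(Z)\in\bigwedge^d\C^{2d}$ be the
exterior product of the columns of $\binom IZ$. Let $\mathscr C$ be the closed
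convex cone generated by the $v(Z)$ with $Z$ real and positive definite. Put
$\varphi(v)=\langle v(I),v\rangle$. By the Cauchy-Binet formula, for $Z>0$,
\[
|v(Z)|=\det(I+Z^2)^{1/2}\le\det(I+Z)=\varphi(v(Z)).
\]
Therefore $|v|\le\varphi(v)$ on $\mathscr C$.

The $d$-th exterior powers of the forward transition matrices of $X_0$ preserve
$\mathscr C$. Indeed, let $\binom{Y_1}{Y_2}$ solve $\dot Y=X_0Y$ and start, at
any time, from $\binom IZ$ with $Z>0$. Then
\[
\frac d{dt}(Y_1^{\top}Y_2)=Y_2^{\top}BY_2+Y_1^{\top}QY_1\ge0,
\]
so $Y_1^{\top}Y_2$ stays symmetric and positive definite. Hence $Y_1$ stays
invertible, $\det Y_1>0$, and $Y_2Y_1^{-1}$ is symmetric and positive definite.
The image of $v(Z)$ is $(\det Y_1)\,v(Y_2Y_1^{-1})\in\mathscr C$.

The operator $\mathcal X_1=\frac d{ds}\bigwedge^d(I+sX_1)|_{s=0}$ also preserves
$\mathscr C$. It is linear in $C$, so it suffices to treat $C\ge0$ of rank one.
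Then $v(Z+sC)$ is affine in $s$, and
$\mathcal X_1v(Z)=\lim_{s\to\infty}v(Z+sC)/s\in\mathscr C$.

By variation of constants, $\bigwedge^dS_h(t)=\sum_{k\ge0}h^k\mathcal A_k(t)$,
where each $\mathcal A_k$ is an iterated integral of products of operators of
these two kinds. Thus each $\mathcal A_k$ preserves $\mathscr C$. For
$v\in\mathscr C$ and $|h|\le1$ we obtain
\begin{equation}
\bigl|{\textstyle\bigwedge^d}S_h(t)\,v\bigr|\le\sum_k\varphi(\mathcal A_kv)
=\varphi\bigl({\textstyle\bigwedge^d}S_1(t)\,v\bigr)
\le2^{d/2}\|S_1(t)\|^d\,|v|.
\label{cone}
\end{equation}

\emph{Step 2: a bound on minors.}
Let $\mathscr P$ be the complex span of $\mathscr C$. Choosing a basis of
$\mathscr P$ inside $\mathscr C$, we see that Eq.~\eqref{cone}, read as a bound
between its two ends, holds for all $v\in\mathscr P$ with a constant $c_d$ in
place of $2^{d/2}$. A linear functional that vanishes on $\mathscr C$ gives a
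polynomial in $Z$ that vanishes on an open set of real symmetric matrices, and
hence identically. So $\mathscr P$ contains $v(Z)$ for all complex symmetric
$Z$. The graphs of these matrices are dense among the complex Lagrangian
subspaces. Therefore $\mathscr P$ contains the exterior product of a basis of
any such subspace.

By the Cartan decomposition~\cite{Kna}, every complex symplectic matrix is
$S=U_1\diag(D,D^{-1})U_2$, with $U_1,U_2$ unitary and symplectic and $D\ge I$
diagonal. The unit vector $U_2^{-1}e_1\wedge\dots\wedge U_2^{-1}e_d$ lies in
$\mathscr P$, and its image under $\bigwedge^dS$ has norm $\det D$. An
$n\times n$ minor of $S$ is bounded by the product of the $n$ largest singular
values, which is at most $\det D$. Let $f_t(h)$ be the upper left $n\times n$
minor of $S_h(t)$. We have shown that
\begin{equation}
|f_t(h)|\le c_d\|S_1(t)\|^{mn}\qquad\text{for }|h|\le1.
\label{disc}
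\end{equation}

\emph{Step 3: harmonic measure.}
For $h=0$, every constant state $x=(q,0,\dots,0)$, $p=0$ solves
Eq.~\eqref{CAL}. Hence $f_t(0)=e^{n\theta t/2}$, and the subharmonic function
$g_t=(nt)^{-1}\log|f_t|$ has $g_t(0)=\theta/2$. Also
$g_t(h)\le t^{-1}\log\|S_h(t)\|$, which is bounded above uniformly for $t>0$ and
$|h|\le1$.

Let $\Omega$ be the open unit disc minus the segment $[\ell,1)$. The unit circle
has harmonic measure $\omega$ in $\Omega$, seen from $0$. This is clear for
$\ell=1$. For $\ell<1$, the map $z=\sqrt{(h-\ell)/(1-\ell h)}$ sends $\Omega$
onto the upper half disc and $0$ to $i\sqrt\ell$, and the harmonic measure of
the semicircle at $z$ is $\frac2\pi\arg\frac{1+z}{1-z}$.

A function that is subharmonic near $\overline\Omega$ is bounded at $0$ by its
boundary integral against harmonic measure~\cite{Ran}. We apply this to $g_t$
and let $t\to\infty$. On the circle we use Eq.~\eqref{disc} and
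Eq.~\eqref{slit} at $h=1$. On the segment we use Eq.~\eqref{slit} and Fatou's
lemma. The result is $\theta/2\le\omega mb+(1-\omega)b$, which is
Eq.~\eqref{bound}. The last claim is the case $\kappa=1$. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{attain}, part 1}:
Here $h=1$. Let $\Pi\in\mathscr G$ fix $e_1$ and permute $e_2,\dots,e_m$
cyclically, with a sign chosen so that $\det\Pi=1$. For $m=2$ it is the
identity. Put $\Phi=D_\eps\hat\Pi G_1$ and let $\eps\to0$. The entries of $\Phi$
are $O(1)$ in the row of $x_1$, $O(\eps^2)$ in the row of $p_1$, and $O(\eps)$
in all other rows.

Consider a simple cycle of length $k$ in the directed graph of the nonzero
entries of $\Phi$, and call the product of its entries its weight. If the cycle
avoids $x_1$, or contains both $x_1$ and $p_1$, its weight is $O(\eps^k)$.
Suppose that it contains $x_1$ and avoids $p_1$. There is no loop at $x_1$,
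because $1-\eta h=0$. By Eq.~\eqref{step}, the cycle leaves $x_1$ for a
coordinate whose index is the cyclic successor of $2$. The index then advances
cyclically at each step, and the cycle can return to $x_1$ only from index $2$.
Hence $k\ge m$, and the weight is $O(\eps^{k-1})$. In all cases the weight is
$O(\eps^{k(1-1/m)})$.

The coefficient of $z^{2m-k}$ in $\det(z-\Phi)$ is a signed sum of products of
weights of disjoint cycles of total length $k$. It is therefore
$O(\eps^{k(1-1/m)})$, and so $\rho(\Phi)=O(\eps^{1-1/m})$. For any
$\sigma<\frac12(1-\frac1m)$, Lemma~\ref{realize} applies once $\eps$ is small.
\qed

\medskip
For part 2 we treat the unknown curvature as an uncertain gain and pass to an
interpolation problem, as in~\cite{Tan}. The symmetry and the bounds on the unit
circle in the next lemma are what a nonnegative Lagrangian requires.

\begin{lemma}
\label{rational}
There is an absolute constant $C_1\ge1$ with the following property. Let $N\ge5$
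be an integer, $\eps=1-1/N$ and $0<k\le1/N$. Then there is a real rational
function $Y(\zeta)=Y(1/\zeta)$, of degree at most $C_1N$, such that:
\begin{enumerate}
\item $Y(0)=1$ and $Y(\eps)=k$;
\item $\frac14\le Y\le\frac34$ on $|\zeta|=1$;
\item $Y$ has no poles and $\re Y>0$ on $|\zeta|\le\eps(1+k/2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_j=1-j/N$, $b_j(\zeta)=(\zeta-a_j)/(1-a_j\zeta)$ and $b=\prod_{j=1}^Nb_j$.
Note that $a_1=\eps$ and $a_N=0$. Let $|\zeta|\le\eps(1+k/2)$, so that
$|\zeta|\le1-\frac1{2N}$, and put $s=|1-\zeta|\in[\frac1{2N},2]$. We have
\[
-2\log|b_j|\ge1-|b_j|^2=\frac{(1-|\zeta|^2)(1-a_j^2)}{|1-a_j\zeta|^2}
\ge\frac1{2N}\,\frac{j/N}{(j/N+s)^2}.
\]
For $t\in[\frac{j-1}N,\frac jN]$ we have $t\le j/N\le t+2s$. Summing over $j$
gives
\[
-\log|b|\ge\frac14\int_0^1\frac{t\,dt}{(t+3s)^2}.
\]
The integral is positive and continuous for $0<s\le2$, and it is asymptotic to
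$\log(1/s)$ as $s\to0$. Hence there is an absolute integer $n_0$ with
$|b|^{n_0}\le s^2/1280$. Moreover $s\le|1-\eps\zeta|+(1-\eps)\le2|1-\eps\zeta|$,
so $|b|\le|b_1|\le2|\zeta-\eps|/s$. Thus $\mathcal B=b^{n_0+2}$ satisfies, on
the disc under consideration,
\[
|\mathcal B|\le\frac{|\zeta-\eps|^2}{320}\le\frac1{80},\qquad
|\mathcal B|\le|\zeta|.
\]

Put $Y_0(\zeta)=1-(1-k)\zeta/\eps$, $y=Y_0-\frac12$, and
\[
Y(\zeta)=\frac12+\frac{\mathcal B^{-1}y(\zeta)+\mathcal B\,y(1/\zeta)}
{\mathcal B^{-1}+18+\mathcal B}.
\]
The degree of $Y$ is $O(N)$, and $Y(1/\zeta)=Y(\zeta)$ because
$\mathcal B(1/\zeta)=1/\mathcal B(\zeta)$. On the closed unit disc
$|y(\zeta)|\le2$ and $|\zeta y(1/\zeta)|\le2$. On the unit circle $Y$ is real
and $|\mathcal B|=1$, so $|Y-\frac12|\le\frac4{16}$. This is property 2. For
$|\zeta|\le\eps(1+k/2)$,
\[
|Y-Y_0|=|\mathcal B|\,
\frac{|\mathcal By(1/\zeta)-(18+\mathcal B)y(\zeta)|}{|1+18\mathcal B+\mathcal B^2|}
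\le80|\mathcal B|\le\frac14|\zeta-\eps|^2.
\]
Property 1 follows, since $\mathcal B(0)=\mathcal B(\eps)=0$. Finally, with
$z=\zeta/\eps$ we have $|z|\le1+k/2$ and
\[
\re Y_0=k+\frac{1-k}2\bigl(|1-z|^2+1-|z|^2\bigr)>\frac14|1-z|^2
\ge\frac14|\zeta-\eps|^2,
\]
which gives property 3.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{attain}, part 2}:
We use one construction for bounded $m$ and another for large $m$.

\emph{Step 1: a rate of order $\theta/\sqrt\kappa$ for every $m\ge2$.}
By enlarging $\kappa$ we may assume $\kappa\ge2$. Let $\delta=1/16$. For
$h,\lambda\in[\ell,1]$ put
\[
\tilde h=h+i\delta^2h^2,\qquad Z_\lambda=|1-\tilde h/\lambda|,\qquad
\eps_\lambda=\delta^3\lambda^2/20.
\]
The real part of $1-\tilde h/\lambda$ when $h\le\lambda/2$, and its imaginary
part otherwise, show that $Z_\lambda\ge\delta^2\lambda/4$. Hence
$4\eps_\lambda h/\lambda\le\delta hZ_\lambda$ and $5\eps_\lambda\le Z_\lambda$.
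By Eq.~\eqref{norm},
\begin{gather*}
\|D_{\eps_\lambda}G_{1/\lambda}D_{\eps_\lambda}\|_1\le e^{\delta h}Z_\lambda,\\
\|D_{1/10}G_{1/2}D_{1/10}\|_1\le\max\{1-\tfrac3{10}h,\tfrac12\}\le e^{-h/4}.
\end{gather*}
Let $N=\lceil\sqrt\kappa\,\rceil$ and $y(h)=(1+\ell-2h)/(1-\ell)$. Let
$\lambda_1,\dots,\lambda_N\in[\ell,1]$ be the zeros of $T_N(y(\cdot))$, where
$T_N$ is the Chebyshev polynomial. Let $\Phi$ be the product of the first block
for $\lambda=\lambda_1,\dots,\lambda_N$ and of $N$ copies of the second. Then
\[
\|\Phi\|_1\le e^{N(\delta-1/4)h}\,\frac{|T_N(y(\tilde h))|}{T_N(y(0))}.
\]
The point $\tilde y=y(\tilde h)$ has $|\re\tilde y|\le1$ and
$|\im\tilde y|\le4\delta^2h^2$. Write $\tilde y=\cosh\xi$. Then
\[
2+(\re\xi)^2\le2\cosh(\re\xi)=|\tilde y-1|+|\tilde y+1|\le2+8\delta^2h^2,
\]
so $|T_N(\tilde y)|=|\cosh N\xi|\le e^{3N\delta h}$. On the other hand
\[
T_N(y(0))\ge\frac12\Bigl(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Bigr)^N
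\ge\frac12e^{2N/\sqrt\kappa}.
\]
Since $4\delta=1/4$, we conclude that $\rho(\Phi)\le2e^{-2}<e^{-1}$ on
$[\ell,1]$.

The leading coefficient of $T_N$ is $2^{N-1}$, so
\[
\prod_j\lambda_j=2^{1-N}\Bigl(\frac{1-\ell}2\Bigr)^NT_N(y(0))\ge8^{-N}.
\]
The total factor $\eps=10^{-2N}\prod_j\eps_{\lambda_j}^2$ therefore has
$\log(1/\eps)=O(N)$. Lemma~\ref{realize}, with $\sigma=1/(2\log(1/\eps))$, shows
that $c_1\theta/\sqrt\kappa$ is achieved for an absolute constant $c_1>0$.

\emph{Step 2: large $m$.}
Now let $N=\lfloor(m-1)/C_1\rfloor$. If $N<5$, then $m$ is bounded and Step 1
suffices. Otherwise take $\eps=1-1/N$, $k=\min\{1/N,1/\sqrt\kappa\}$, and $Y$
from Lemma~\ref{rational}. Note that $k^2\le\ell$.

Write $Y=P_1/P_2$, with $P_1,P_2$ coprime real polynomials in $\zeta+1/\zeta$.
As $Y(0)=1$, they can be taken monic and of the same degree $m'/2$, where
$m'\le C_1N<m$. The Laurent polynomials $P_1^2-k^2P_2^2$ and $P_2^2-P_1^2$ are
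positive on the unit circle, by property 2 and $k<1/4$. The first has degree
$m'$ and the second has smaller degree. By the Fej\'er-Riesz theorem there are
real polynomials $\alpha,\beta$, with no zeros in the closed unit disc and with
$\deg\beta<\deg\alpha=m'$, such that
\[
\alpha(\zeta)\alpha(1/\zeta)=P_1^2-k^2P_2^2,\qquad
\beta(\zeta)\beta(1/\zeta)=P_2^2-P_1^2.
\]
Since $Y(\eps)=k$, we have $\alpha(1/\eps)=0$.

Let $\Lambda$ be the $m\times m$ direct sum of the companion matrix of $\alpha$
and of $\diag(\pm1,1,\dots,1)$, with the sign chosen so that $\det\Lambda>0$.
The companion realization of a strictly proper rational function gives
$v,c\in\R^m$ with
\[
g(z):=c^{\top}(z-\Lambda)^{-1}\Lambda v=\beta(z)/\alpha(z).
\]
After a real change of basis we have $\Lambda e_1=e_1/\eps$, so that
$F=\eps\Lambda\in\mathscr G$. By Lemma~\ref{moves}, the matrix
\[
\Phi=R_\eps\hat FV_vL_c=\eps\,\hat\Lambda V_vL_c
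\]
has the form required in Lemma~\ref{realize}. The matrix $\hat\Lambda V_v$ is
block triangular, and $L_c-I$ has rank one. The matrix determinant lemma and the
identity $zc^{\top}(z-\Lambda^{-1})^{-1}v=-g(1/z)$ give
\[
\det(z-\hat\Lambda V_vL_c)=\det(z-\Lambda)\det(z-\Lambda^{-1})
\bigl(1+h\,g(z)g(1/z)\bigr).
\]
Thus every eigenvalue $z\ne\pm1$ of the invertible matrix $\hat\Lambda V_vL_c$
is a zero of
\[
\alpha(z)\alpha(1/z)+h\beta(z)\beta(1/z)=P_2^2\,\bigl[(1-h)Y^2+(h-k^2)\bigr],
\]
where the right side is evaluated at $\zeta=1/z$. If
$0<|\zeta|\le\eps(1+k/2)$, property 3 gives $P_2\ne0$ and
$Y^2\notin(-\infty,0]$. So the right side does not vanish there for any
$h\in[k^2,1]$. Since also $\eps(1+k/2)<1$, we get $\rho(\Phi)<(1+k/2)^{-1}$.
Lemma~\ref{realize} applies with
\[
\sigma=\frac{\log(1+k/2)}{2\log(1/\eps)}\ge\frac{kN}{16}
=\frac1{16}\min\Bigl\{1,\frac N{\sqrt\kappa}\Bigr\},
\]
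and $N\ge(m-1)/(2C_1)$. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{constant}}:
Along an eigenvector of $H$ with eigenvalue $h$, the characteristic polynomial
is $\chi(s)+h$, where $\chi(s)=\sum_{i,j}\mu_{ij}(-s-\theta)^is^j$. It is
invariant under $s\mapsto-s-\theta$. Hence $\chi(s)=P(z)$, with
$z=(1+2s/\theta)^2$ and $P$ a real polynomial of degree $m$ such that $P(1)=0$.

We may assume that $r=r(K,H)>0$, and the symmetry gives $r\le\theta/2$. Put
$u=(1-2r/\theta)^2\in[0,1)$. The roots $s$ all have $\re s\le-r$ exactly when
the zeros of $P+h$ satisfy $|\re\sqrt z|\le\sqrt u$, that is, when they lie in
\[
\Omega_u=\{z\mid\re z\le u,\ (\im z)^2\le4u(u-\re z)\}.
\]
This holds for $h=\ell$ and for $h=1$. Put $f=P+1$, so that $f(1)=1$. The
polynomial $P+\ell$ is positive at $1$ and has no zeros in $(u,\infty)$.
Therefore $f(u)\ge1-\ell$.

Let $g$ be a monic real quadratic factor of $f$, and let $\xi\le u$ be the mean
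of its zeros. For real $y$ we have
\[
g(1)-g(y)=(1-y)(1+y-2\xi),\qquad g(y)\le(y-\xi)^2+4u(u-\xi).
\]
Suppose that
\begin{equation}
f(y)\ge1-\ell,\qquad g(y)\ge0,\qquad |(f/g)(y)|\le(f/g)(1).
\label{hyp}
\end{equation}
Then $1-\ell\le g(y)/g(1)$, that is, $(\kappa-1)(g(1)-g(y))\le g(y)$. Hence
\begin{equation}
(\kappa-1)(1-y)(1+y-2\xi)\le(y-\xi)^2+4u(u-\xi).
\label{key}
\end{equation}
Conditions~\eqref{hyp} always hold at $y=u$, since all zeros of $f$ have real
part at most $u$. This yields
\begin{equation}
(\kappa-1)(1-u)\le\psi(u-\xi),\qquad\psi(t)=\frac{t(t+4u)}{1-u+2t},
\label{psi}
\end{equation}
and $\psi$ is increasing for $t\ge0$. So far the sign of $K$ has not been used.

Admissibility gives $P(0)=\sum\mu_{ij}(-\theta/2)^{i+j}\ge0$, so
$f(0)\ge f(1)>0$. Thus $f$ has an even number of zeros in $(0,1)$, counted with
multiplicity. We group these in pairs, and we group the nonreal zeros in
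conjugate pairs. Then $f$ is a positive multiple of a product of monic
quadratics and of linear factors with negative zeros, all of which are positive
at $0$ and at $1$. The linear factors, and the quadratics with $\xi<1/2$, are
strictly larger at $1$ than at $0$. Hence some quadratic factor has $\xi\ge1/2$.
It follows that $u\ge1/2$, and Eq.~\eqref{psi} gives
$(\kappa-1)(1-u)\le\psi(u-\frac12)$. This is equivalent to
\begin{equation}
4\kappa u(1-u)\le(4u-1)^2.
\label{final}
\end{equation}
The two roots of the corresponding equation have product $1/(16+4\kappa)$, so
the smaller one is below $1/4$. The larger one is $u_\kappa$. Therefore
$u\ge u_\kappa$, which is the claimed bound.

Now let $u=u_\kappa\in[\frac12,1)$. For the law~\eqref{best} we have
$P(z)=z(z-1)/c$, with $c=\kappa u(1-u)=(4u-1)^2/4$. The zeros of $P+h$ are
$\frac12\pm(\frac14-ch)^{1/2}$. Let $h\in[\ell,1]$. If the zeros are real, they
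are at most $u$, because $ch\ge u(1-u)$. Otherwise their squared imaginary part
is $ch-\frac14\le4u(u-\frac12)$. In both cases they lie in $\Omega_u$, and so
equality holds. Finally, $u_1=1/2$. As $\kappa\to\infty$ we have $u_\kappa\to1$,
and equality in Eq.~\eqref{final} gives $\kappa(1-u_\kappa)\to9/4$. \qed

\medskip\noindent{\bf Proof of Proposition~\ref{weak}}:
We assume $r>0$ and use the previous proof up to Eq.~\eqref{psi}. Take
$q=e^{-\theta t/2}\phi(t)$ along a unit eigenvector of $H$ with eigenvalue $h$.
By Plancherel's theorem,
\[
\Gamma(q)=\frac1{4\pi}\int_\R\bigl(P(-4\tau^2/\theta^2)+h\bigr)
|\hat\phi(\tau)|^2\,d\tau.
\]
Slowly modulated waves concentrate $\hat\phi$ near any pair of frequencies
$\pm\tau$. So the hypothesis implies that either $P+1\le0$ on $(-\infty,0]$, or
$P+\ell\ge0$ there. We claim that in both cases
\begin{equation}
(\kappa-1)(1-u)\le9u/4.
\label{claim}
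\end{equation}

In the first case $f(0)\le0<f(1)$, so $f$ has a zero $z_0\in[0,u]$. Then
$1-\ell\le f(u)\le(u-z_0)/(1-z_0)\le u$, which gives $(\kappa-1)(1-u)\le u$.

In the second case $f\ge1-\ell>0$ on $(-\infty,0]$. The real zeros of $f$ then
lie in $(0,u]$ and are even in number. So $f$ is a positive multiple of a
product of monic quadratics, each of which is positive on $(-\infty,0]$. Let $g$
be the one with the largest mean $\xi$.
\begin{enumerate}
\item If $\xi\ge u/2$, Eq.~\eqref{psi} gives
$(\kappa-1)(1-u)\le\psi(u/2)=9u^2/4$.
\item If $0\le\xi<u/2$, every factor is larger at $1$ than at $0$, so
conditions~\eqref{hyp} hold at $y=0$. By Eq.~\eqref{key},
$\kappa-1\le(2u-\xi)^2/(1-2\xi)$. The right side is convex on $[0,u/2]$, and its
values at the endpoints give $(\kappa-1)(1-u)\le\max\{4u^2(1-u),\,9u^2/4\}$.
\item If $\xi<0$, every factor is larger at $1$ than at $\xi$, so
conditions~\eqref{hyp} hold at $y=\xi$. By Eq.~\eqref{key},
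$(\kappa-1)(1-\xi)^2\le4u(u-\xi)$. Since $(1-\xi)^2\ge4(1-u)(u-\xi)$, we get
$(\kappa-1)(1-u)\le u$.
\end{enumerate}
Each of these bounds implies Eq.~\eqref{claim}. Since $u/(1+\sqrt u)\le1/2$,
\[
r=\frac\theta2\,\frac{1-u}{1+\sqrt u}\le\frac{9\theta}{16(\kappa-1)},
\]
as required. \qed

\end{document}
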